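\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,hyperref}

\newcommand{\cls}[1]{\textbf{\textup{#1}}}
\newcommand{\NC}{\cls{NC}}
\newcommand{\FNC}{\cls{FNC}}
\newcommand{\prob}[1]{\textup{\textsc{#1}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CC}{\mathcal{C}}

\title{Parallel complexity of $k$-core on interval and chordal graphs for unbounded~$k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Parallel complexity of $k$-core for unbounded $k$}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The $k$-core of a graph is what remains after vertices of degree less than $k$ have been deleted for as long as possible. Deciding membership in it is \cls{P}-complete in general. Couto and Fernandes placed the problem in $\NC^3$ on $n$-vertex interval graphs when $k=O(\lg n)$. They left open the case of larger $k$, as well as chordal graphs with unbounded $k$. We prove that the $k$-core of an interval graph can be computed in $\NC^2$ for every $k$, given as part of the input. The proof rests on a rigidity property: an approximate fixed point of the deletion rule is locally close to the true core as soon as a constant number of positions and cardinalities agree. We also prove that, with $k$ part of the input, the problem is \cls{P}-complete on chordal graphs.

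\keywords{core decomposition \and parallel algorithms \and interval graphs \and chordal graphs \and \cls{P}-completeness}
\end{abstract}

\section{Introduction}

Among the subgraphs of a graph in which all degrees are at least $k$, one contains all the others. It is called the \emph{$k$-core}, and it is a standard way of locating the dense parts of a network.

Sequentially, the $k$-core is found in linear time by \emph{peeling}, that is, by deleting vertices of degree less than $k$ until none is left~\cite{BZ}. Each deletion may enable the next, and this dependence appears to be unavoidable: Anderson and Mayr~\cite{AM} proved that the problem is \cls{P}-complete for every fixed $k\ge3$.

Couto and Fernandes~\cite{CF} asked which restrictions make the problem parallelizable. They placed it in $\cls{para-}\NC^{2+\epsilon}$ for the parameter treewidth. For the parameter $k$, they obtained $\cls{para-}\NC^3$ on chordal graphs and $\cls{para-}\NC^{2+\epsilon}$ on interval graphs. On $n$-vertex interval graphs they also gave an algorithm with parallel time $O((k+\lg n)\lg n)$ on $2^{2k}n^{O(1)}$ processors, which yields $\NC^3$ when $k=O(\lg n)$. They left open interval graphs with $k=\omega(\lg n)$ and chordal graphs with $k=\omega(1)$.

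\subsection{Contributions}

Our main result is that no bound on $k$ is needed on interval graphs: the $k$-core can be computed by uniform circuits of polynomial size and depth $O(\lg^2 n)$. This cannot be extended to chordal graphs unless $\cls{P}=\NC$. Table~\ref{tab} compares these results with the earlier ones. The polynomial that bounds the size of our circuits has a very large degree, so the algorithm is not meant to be practical.

\begin{table}[h]
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|l||c|c|}
\hline
Graphs and range of $k$ & Couto and Fernandes~\cite{CF} & This paper\\ \hline
interval, arbitrary $k$ & open & $\NC^2$ (Thm.~\ref{thm:main})\\
interval, $k=O(\lg n)$ & $\NC^3$ & $\NC^2$ (Thm.~\ref{thm:main})\\
interval, parameter $k$ & $\cls{para-}\NC^{2+\epsilon}$ & $\NC^2$ (Thm.~\ref{thm:main})\\
chordal, arbitrary $k$ & open & \cls{P}-complete (Thm.~\ref{thm:chordal})\\ \hline
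\end{tabular}
\vspace{1mm}
\caption{Parallel complexity of $k$-core. All four problems are \cls{L}-hard~\cite{CF}.}
\label{tab}
\end{table}

The factor $2^{2k}$ in~\cite{CF} comes from trying all subsets of two separating cliques. We keep instead a polynomial-size list of local descriptions, which contains an approximation of the core around each clique of a suitable family. A round refines the list by trying a constant number of quantiles of the error. Repeating this alone would make the list superpolynomial. We show, however, that if a refined description is consistent with the deletion rule and has about the right \emph{number} of vertices in a few consecutive cliques, then it has about the right \emph{vertices}. It is therefore safe to keep one description for each tuple of positions and cardinalities. The error halves in each round, and the bound on the size of the list stays fixed.

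\subsection{Related work}

\paragraph{Parallel and distributed $k$-core.}
Besides proving hardness, Anderson and Mayr~\cite{AM} showed that the largest $k$ with a nonempty $k$-core has a $(2+\epsilon)$-approximation in \NC. Blin et al.~\cite{Blin} recently proved lower bounds for distributed algorithms. To our knowledge, the best earlier parallel bounds on interval graphs are those of~\cite{CF}.

\paragraph{Threshold processes.}
Peeling is an irreversible threshold process. Goles et al.~\cite{GMRT} predict freezing automata networks, which include such processes, in \NC{} when the alphabet, degree and treewidth are bounded. Bessy et al.~\cite{BEPR} find minimum dynamic monopolies of interval graphs in polynomial time when the thresholds are bounded. In our setting the degree, treewidth and thresholds are all unbounded.

\paragraph{Techniques.}
Two of our ingredients are standard: piercing a family of intervals greedily by right endpoints, and summarizing a sorted list by evenly spaced elements. Alimi et al.~\cite{AMPR} also combine the greedy decomposition with containment between intervals, in an approximation scheme for interval multicover.

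\paragraph{Organization.}
After the definitions in Section~\ref{sec:pre}, we prove the rigidity property in Section~\ref{sec:approx} and derive the algorithm in Section~\ref{sec:alg}. Section~\ref{sec:lower} treats chordal graphs, and Section~\ref{sec:conc} lists open questions.

\section{Preliminaries}\label{sec:pre}

Graphs are finite and simple, and $n=|V(G)|$. For a vertex $v$ and a vertex set $X$, we write $d(v,X)$ for the number of neighbors of $v$ in $X$. The notations $[a,b]$ and $(a,b)$ refer to intervals of real numbers.

\paragraph{Parallel classes.}
The class $\NC^i$ consists of the problems decided by logspace-uniform circuits of bounded fan-in, polynomial size and depth $O(\lg^i n)$. Its function version is $\FNC^i$. We use the following standard facts~\cite{Vollmer}. Counting bits, and adding and comparing integers, are in $\FNC^1$. Logspace functions and directed reachability are in $\FNC^2$. Every problem in $\NC^2$ can be solved in space $O(\lg^2n)$.

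\paragraph{The $k$-core problem.}
An instance of \prob{$k$-core} is a graph $G$, a vertex and an integer $k$, and the question is whether the vertex is in the $k$-core. As in~\cite{CF}, the prefixes I and C restrict $G$ to interval and chordal graphs, and the prefix F asks for the whole core. We assume $1\le k\le n$ and write $K$ for the vertex set of the $k$-core. We fix a \emph{peeling order}: a linear order of $V(G)\setminus K$ in which each vertex has at most $k-1$ neighbors that are in $K$ or come later. It is used only in proofs.

\paragraph{Interval representations.}
An interval graph is the intersection graph of a family of closed intervals.

\begin{lemma}[K\"obler, Kuhnert, Laubner and Verbitsky~\cite{KKLV}]\label{lem:rep}
An interval representation of a given interval graph can be computed in logarithmic space.
\end{lemma}

By ranking the endpoints, with left endpoints first in case of ties, we may assume that they are the distinct integers $1,\dots,2n$. Until the end of Section~\ref{sec:alg}, $G$ is an interval graph, and each vertex $v$ is identified with its interval $[\ell_v,r_v]$. We say that $v$ \emph{starts} at $\ell_v$ and \emph{ends} at $r_v$. For a family $X$ of intervals and a point $x$, let $X(x)$ be the number of members of $X$ that contain~$x$.

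A set $A\subseteq V(G)$ is \emph{upward closed} if $v\in A$ and $v\subseteq w$ imply $w\in A$. Note that
\begin{equation}\label{eq:mono}
d(w,A)\ge d(v,A)\qquad\text{whenever } v,w\in A \text{ and } v\subseteq w.
\end{equation}

\begin{lemma}\label{lem:basic}
The set $K$ is upward closed. Every nonempty clique $S$ disjoint from $K$ has a vertex $v$ with $|S|\le k-d(v,K)$.
\end{lemma}

\begin{proof}
If $v\in K$, $v\subseteq w$ and $w\notin K$, then $d(w,K)>d(v,K)\ge k$, contrary to the peeling order. For the second claim, take the earliest vertex of $S$.\qed
\end{proof}

\section{Approximate cores, and their rigidity}\label{sec:approx}

We first cut an upward closed set into pieces on which degrees can be checked locally. We then compare $K$ with the sets that pass these checks approximately. Throughout, $\lambda=1.03$, so that $\lambda^6<6/5$ and $\lambda^{24}>2$.

\paragraph{Frames and tiles.}
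Let $A$ be upward closed. Put $q_0=0$. As long as some member of $A$ starts after $q_{j-1}$, let $q_j$ be the least right endpoint of such a member, and call that member the \emph{witness} of $q_j$. The \emph{frame} $P(A)$ consists of the points $q_j$ and all integers outside $[1,2n]$. Two properties are immediate.
\begin{enumerate}
\item[(F1)] Every member of $A$ contains a point of $P(A)$.
\item[(F2)] A vertex that contains two consecutive points of $P(A)$ contains the witness of the second one, and hence belongs to $A$.
\end{enumerate}

For integers $a<b<c$, let $Q(a,b,c)$ be the clique of all vertices $v$ with $b\in v\subseteq(a,c)$. A \emph{tile} is a tuple $(a,b,c,Z)$ such that
\begin{itemize}
\item every integer of $(a,c)$ other than $b$ lies in $[1,2n]$;
\item $Z$ is a subset of $Q(a,b,c)$ that is upward closed within $Q(a,b,c)$;
\item if $1\le b\le 2n$, then some member of $Z$ ends at $b$.
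\end{itemize}
A \emph{chain} is a sequence of tiles $(p_{i-1},p_i,p_{i+1},Z_i)$ indexed by consecutive integers. A chain indexed by $-t,\dots,t$ is a \emph{window} of radius $t$ with \emph{center} $p_0$. A window of radius $1$ is a \emph{triple}. In any chain, the \emph{triple at $i$} consists of the tiles with indices $i-1$, $i$ and $i+1$. The \emph{distance} between two windows with the same points is $\max_i|Z_i\mathbin{\triangle}Z'_i|$, and it is infinite if the points differ.

A \emph{pointed set} $(A,p_0)$ is an upward closed set $A$ with a point $p_0\in P(A)$. Enumerate $P(A)$ as $\dots<p_{-1}<p_0<p_1<\cdots$. The sets $Z_i=A\cap Q(p_{i-1},p_i,p_{i+1})$ give a chain indexed by $\mathbb Z$. Its tiles, triples and windows are those \emph{of $A$}.

\begin{lemma}\label{lem:chain}
Every chain indexed by $\mathbb Z$ is the chain of a pointed set $(A,p_0)$, where $A$ consists of the sets $Z_i$ and the vertices that contain at least two of the points $p_i$. A vertex $v\subseteq(p_{i-1},p_{i+1})$ is in $A$ if and only if it is in $Z_i$, and all members of $A$ that meet $v$ belong to
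\begin{equation}\label{eq:X}
Z_{i-1}\cup Z_i\cup Z_{i+1}\cup\{w: w\text{ contains at least two of }p_{i-2},\dots,p_{i+2}\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $v\in A$ and $v\subseteq w$. If $w$ contains two of the points, then $w\in A$. Otherwise $v$ and $w$ contain the same single point $p_i$, so $v\in Z_i$ and $w\in Z_i$. Thus $A$ is upward closed. Every integer outside $[1,2n]$ is one of the points. A member of $A$ that starts after $p_{i-1}$ ends at or after $p_i$. If $1\le p_i\le 2n$, some member of $Z_i$ ends exactly at $p_i$. Hence the points form $P(A)$.

Now let $v\subseteq(p_{i-1},p_{i+1})$. A member of $Z_s$ can meet $v$ only if $|s-i|\le1$, and it can equal $v$ only if $s=i$. Any other member of $A$ that meets $v$ contains one of $p_{i-1},p_i,p_{i+1}$ together with a neighboring point.\qed
\end{proof}

The \emph{defect} of the triple of $A$ at $i$ is the least $\delta\ge0$ such that every vertex $v\subseteq(p_{i-1},p_{i+1})$ satisfies
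\[
d(v,A)\ge k-\delta\ \text{ if } v\in A,\qquad d(v,A)\le k+\delta\ \text{ if } v\notin A.
\]
By Lemma~\ref{lem:chain}, we may replace $A$ here by the set~\eqref{eq:X}. This defines the defect of an arbitrary triple. Adding or removing $t$ vertices in the first or last tile of a triple changes its defect by at most $t$. All triples of $K$ have defect~$0$.

\begin{definition}
For $\delta>0$, a pointed set is \emph{$\delta$-stable} if, for every $i\in\mathbb Z$, its triple at $i$ has defect at most $\delta\lambda^{|i|}$.
\end{definition}

Allowing the defect to grow with $|i|$ will let the algorithm certify stability by inspecting a window of constant radius.

\paragraph{Two competing families.}
To compare a stable set $A$ with $K$, we study $U=A\setminus K$ and $W=K\setminus A$. The next two lemmas use only the following hypotheses. The families $U$ and $W$ are finite and disjoint, all their endpoints are distinct, $U$ is linearly ordered, and $\tau\colon\mathbb R\to(0,\infty)$ is a function such that:
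\begin{enumerate}
\item[(H1)] no member of $U$ contains, or is contained in, a member of $W$;
\item[(H2)] if $x\in u\in U$, then $u$ has at least $d(u,W)-\tau(x)$ earlier neighbors in $U$;
\item[(H3)] if $x\in g\in W$, then $d(g,W)\ge d(g,U)-\tau(x)$;
\item[(H4)] if $x,x'\in g\in W$, then $\tau(x')\le\lambda\tau(x)$.
\end{enumerate}
The words \emph{earlier} and \emph{earliest} always refer to the order of $U$. A point $x$ is \emph{left-fed} if $U(x)>0$ and the earliest member of $U$ containing $x$ has no earlier neighbor in $U$ lying entirely to the right of $x$.

\begin{lemma}\label{lem:step}
Assume \textup{(H1)--(H3)}. Let $g\in W$ be such that $r_g$ is left-fed, and let $\eps\ge\tau(r_g)$. Suppose that $U(r_g)>2\eps$ and $W(r_g)>\eps$. Then there are a left endpoint $y\in(\ell_g,r_g)$ and nonempty sets $F\subseteq U$ and $\Gamma\subseteq W$ such that:
\begin{enumerate}
\item[\textup{(i)}] all members of $F\cup\Gamma$ start before $\ell_g$, those of $\Gamma$ end in $(\ell_g,y)$, and those of $F$ end in $(y,r_g)$;
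\item[\textup{(ii)}] $|\Gamma|\ge U(r_g)-2\eps$, and $|F|\ge W(x)-\eps$ for every $x\in[y,r_g]$;
\item[\textup{(iii)}] every point of $[\ell_g,y]$ is left-fed.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be the earliest member of $U$ containing $r_g$, and put $y=\ell_u$. By (H1), $\ell_g<y<r_g$. Let $F$ be the set of earlier neighbors of $u$ in $U$, and let $\Gamma$ be the set of members of $W$ that end in $(\ell_g,y)$.

No member of $F$ contains $r_g$ or lies to its right, so all of them end in $(y,r_g)$. By (H1), they start before $\ell_g$. By (H2), $|F|\ge d(u,W)-\eps$, which gives the bound on $|F|$ in (ii). Every neighbor of $g$ in $W\setminus\Gamma$ meets $u$. Hence, by (H3),
\[
|F|+U(r_g)-\eps\le d(g,U)-\eps\le d(g,W)\le|\Gamma|+d(u,W)\le|\Gamma|+|F|+\eps.
\]
This proves (ii), and shows that $F$ and $\Gamma$ are nonempty. Fix $f\in F$, so that $f\supseteq[\ell_g,y]$. Each member of $\Gamma$ ends inside $f$, so by (H1) it starts before $\ell_f<\ell_g$. This proves (i).

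For (iii), let $x\in[\ell_g,y]$ and let $u'$ be the earliest member of $U$ containing $x$. It is not later than $f$, so it is earlier than $u$ and avoids $r_g$. Suppose $u'$ has an earlier neighbor in $U$ entirely to the right of $x$. That neighbor starts in $(\ell_g,r_g)$ and also avoids $r_g$. It is therefore contained in $g$, contrary to (H1).\qed
\end{proof}

Thus, if both families are thick at $r_g$, they are also thick further to the left. We now show that they become thicker by a constant factor, which cannot go on forever.

\begin{lemma}\label{lem:thin}
Assume \textup{(H1)--(H4)}. If $g\in W$ and $r_g$ is left-fed, then
\[\min\{U(r_g),W(r_g)\}\le40\,\tau(r_g).\]
\end{lemma}

\begin{proof}
Among all such $g$, let $g_0$ maximize the ratio $\min\{U(r_g),W(r_g)\}/\tau(r_g)$. Call the maximum $\mu$, and suppose that $\mu>40$. Put $\tau_0=\tau(r_{g_0})$, $m=\mu\tau_0$ and $\eps=6\tau_0/5$. Then $m>33\eps$.

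Say that a pair $\langle a,b\rangle$ is \emph{$j$-attained} if some $g\in W$ with $r_g$ left-fed satisfies
\[U(r_g)\ge a,\qquad W(r_g)\ge b,\qquad \tau(r_g)\le\lambda^j\tau_0.\]
For $j\le6$, the last condition implies $\tau(r_g)\le\eps$. A $j$-attained pair is also $(j+1)$-attained, and $\langle m,m\rangle$ is $0$-attained.

\smallskip\noindent
\emph{Claim 1. If $\langle a,b\rangle$ is $j$-attained, $j\le5$ and $a,b>2\eps$, then $\langle b-\eps,\,a-2\eps\rangle$ is $(j+1)$-attained.}

Apply Lemma~\ref{lem:step} to an interval $g$ that attains the pair, and let $z$ be the least right endpoint in $\Gamma$. The point $z$ is left-fed and lies in all members of $F\cup\Gamma$. It also lies in $g$, so (H4) applies. This proves the claim.

\smallskip\noindent
\emph{Claim 2. If $\langle a,b\rangle$ is $j$-attained, $j\le3$ and $a,b>5\eps$, then $\langle b+a/2-5\eps,\,a-5\eps\rangle$ is $(j+3)$-attained.}

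Take $g,y,F,\Gamma,z$ as above, so that $|F|\ge b-\eps$ and $|\Gamma|\ge a-2\eps$. Let $S$ consist of the $\lceil|\Gamma|/2\rceil$ members of $\Gamma$ with the least right endpoints. Let $h$ be the member of $S$ with the largest left endpoint. The point $r_h\in[z,y)$ is left-fed and lies in $g$. Moreover,
\[U(r_h)\ge|F|\ge b-\eps,\qquad W(r_h)\ge|\Gamma|/2\ge a/2-\eps.\]
So Lemma~\ref{lem:step} applies to $h$. It gives $y'$, $F'$ and $\Gamma'$ with $|F'|\ge a/2-2\eps$ and $|\Gamma'|\ge b-3\eps$. Since $y'$ is a left endpoint, $y'\ne z$.

Suppose first that $y'>z$. The members of $F'$ contain $[\ell_h,y']$, and hence $z$. They end before $r_h<y$, so none of them is in $F$. Thus $U(z)\ge b+a/2-3\eps$ and $W(z)\ge a-2\eps$, as required.

Suppose now that $y'<z$. Then $z\in[y',r_h]$, so $|F'|\ge W(z)-\eps\ge a-3\eps$. Let $z'$ be the least right endpoint in $\Gamma'$. It is left-fed, and it lies in $h$ and in all members of $F'\cup\Gamma'$. Each member of $S$ starts at or before $\ell_h$ and ends at or after $z>y'$, so it contains $z'$ and is not in $\Gamma'$. Therefore $\langle a-3\eps,\,b+a/2-4\eps\rangle$ is $(j+2)$-attained, and Claim~1 completes the proof of Claim~2.

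\smallskip
Apply Claim~2 twice, starting from $\langle m,m\rangle$. First $\langle 3m/2-5\eps,\,m-5\eps\rangle$ is $3$-attained, and then $\langle 7m/4-25\eps/2,\,3m/2-10\eps\rangle$ is $6$-attained. The second entry of this pair is the smaller one. So some $g$ has ratio at least
\[(3m/2-10\eps)/\eps=5\mu/4-10>\mu,\]
a contradiction.\qed
\end{proof}

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $(A,p_0)$ be $\delta$-stable, with $p_0\in P(K)$. Suppose that the windows of $A$ and $K$ with radius $4$ and center $p_0$ have the same points, and that their corresponding sets differ in cardinality by at most $\delta$. Then the triples of $A$ and $K$ with center $p_0$ are at distance at most $700\delta$.
\end{proposition}

\begin{proof}
Let $(p_i)$ enumerate $P(A)$. Let $U=A\setminus K$, with the peeling order, and let $W=K\setminus A$. Put $\tau(x)=\delta\lambda^{|j|+2}$ for $p_j\le x<p_{j+1}$.

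We first verify the hypotheses. Condition (H1) holds because $A$ and $K$ are upward closed. By (F2), a member $g$ of $W$ lies inside some $(p_{i-1},p_{i+1})$. This gives (H4), and it gives $d(g,A)\le k+\tau(x)$ for $x\in g$. Since $d(g,K)\ge k$, condition (H3) follows.

For (H2), let $x\in u\in U$ with $p_j\le x<p_{j+1}$. Either $u\subseteq(p_{i-1},p_{i+1})$ for some $i\in\{j,j+1\}$, or $u$ contains $p_{i-1}$ and $p_i$ for some $i\in\{j,j+1,j+2\}$. In the first case, stability gives $d(u,A)\ge k-\tau(x)$. In the second, the same bound follows from~\eqref{eq:mono} applied to the witness of $p_i$. Thus
\[d(u,K)-d(u,W)+d(u,U)\ge k-\tau(x).\]
At most $k-1-d(u,K)$ neighbors of $u$ in $U$ are later than $u$, so (H2) holds.

For $|s|\le4$, let $U_s$ and $W_s$ be the intersections of $U$ and $W$ with $Q(p_{s-1},p_s,p_{s+1})$, and put $m_s=|U_s|$. By assumption, $|W_s|$ differs from $m_s$ by at most $\delta$. Each member of $U\cup W$ contains at least one point of one of the two frames and at most one point of the other. The frames agree from $p_{-5}$ to $p_5$. Hence each member of $U\cup W$ that meets $[p_{-4},p_4]$ is in some $U_s\cup W_s$. On this range $\tau\le2\delta$, so (H2) gives:
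\begin{equation}\label{eq:feed}
\text{every member of $U_s$ has at least $m_s-3\delta$ earlier neighbors in $U$.}
\end{equation}

It suffices to prove $m_\sigma\le335\delta$ for $\sigma\in\{-1,0,1\}$, as then $|U_\sigma|+|W_\sigma|\le671\delta$. The argument uses only the cliques with $|s-\sigma|\le3$, so we write it for $\sigma=0$.

Suppose that $m_0>335\delta$, and let $f_s$ denote the earliest member of $U_s$. By~\eqref{eq:feed}, $f_0$ has more than $332\delta$ earlier neighbors, all in $U_{-1}\cup U_1$. The facts established above are invariant under reflecting the line, so we may assume that more than $166\delta$ of them are in $U_{-1}$. Then $f_{-1}$ is earlier than $f_0$, so all its earlier neighbors are in $U_{-2}$. In turn, $f_{-2}$ is earlier than $f_{-1}$, and all its earlier neighbors are in $U_{-3}$. By~\eqref{eq:feed},
\[m_{-1}>166\delta,\qquad m_{-2}>163\delta,\qquad m_{-3}>160\delta.\]

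For $s\in\{-3,-2\}$, let $z_s\in[p_s,p_{s+1})$ be the least right endpoint in $W_s$. We claim that $z_s$ is left-fed. The interval $f_{s+1}$ and any one of its earlier neighbors together cover $[p_s,p_{s+1}]$. So the earliest $u\in U$ containing $z_s$ exists and is not later than $f_{s+1}$. A neighbor of $u$ in $U$ to the right of $z_s$ is in $U_{s+1}\cup U_{s+2}$, and hence is not earlier than $f_{s+1}$. This proves the claim. Since $W(z_s)\ge|W_s|>80\delta$, Lemma~\ref{lem:thin} gives $U(z_s)\le80\delta$.

Let $S$ be the set of members of $U$ inside $(z_{-3},z_{-2})$. Each of them contains a frame point, which must be $p_{-2}$, so $S\subseteq U_{-2}$. Every member of $U_{-2}\setminus S$ contains $z_{-3}$ or $z_{-2}$, so $S$ is nonempty. The earlier neighbors of the earliest member of $S$ also contain $z_{-3}$ or $z_{-2}$, so there are at most $160\delta$ of them. This contradicts~\eqref{eq:feed}, because $m_{-2}>163\delta$.\qed
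\end{proof}

\section{Halving the error, and interval graphs}\label{sec:alg}

The algorithm maintains a list of triples. A triple whose center is outside $[-1,2n+2]$ is \emph{blank}: its points are five consecutive integers and its sets are empty. Every upward closed set has all the blank triples. We regard them as members of every list of triples, without storing them.

\begin{definition}
A list $\LL$ of triples is \emph{$\Delta$-good} if
\begin{enumerate}
\item[\textup{(G1)}] every member of $\LL$ is the triple at $0$ of some $\Delta$-stable pointed set, and
\item[\textup{(G2)}] every triple of $K$ is at distance at most $\Delta$ from a member of $\LL$.
\end{enumerate}
\end{definition}

Blank triples always satisfy (G1), since they are triples of $K$.

\begin{lemma}\label{lem:init}
The list $\LL_0$ of all triples of upward closures of sets of at most five vertices is $n$-good.
\end{lemma}

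\begin{proof}
No defect exceeds $n$, which gives (G1). Given a triple of $K$, take the witnesses of those of its five points that lie in $[1,2n]$. The frame of their upward closure consists of these points and the integers outside $[1,2n]$. So the five points are consecutive in this frame too. No finite distance exceeds $n$, which gives (G2).\qed
\end{proof}

We now describe one round. Let $\LL$ be $\Delta$-good with $\Delta\ge20000$, and put
\[\eta=\lfloor\Delta/20000\rfloor,\qquad\delta=12\eta,\qquad\rho=400.\]
Since $20000\eta\le\Delta<40000\eta$ and $\lambda^\rho>2^{16}$, we have
\begin{equation}\label{eq:const}
700\delta\le\Delta/2,\qquad 4\Delta\le\delta\lambda^\rho,\qquad 3\Delta/\eta<120000.
\end{equation}

\paragraph{Refining.}
Take a triple of $\LL$, with points $p_{-2},\dots,p_2$. Let $X$ be its set~\eqref{eq:X}, and let $Q=Q(p_{-1},p_0,p_1)$. Take also four sets $L^+,R^+,L^-,R^-\subseteq\{1,\dots,2n\}$, each of size at most $120000$. For $v\in Q$, put
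\begin{align*}
e^\pm(v)&=\eta\,|L^\pm\cap[1,r_v]|-\eta\,|R^\pm\cap[1,\ell_v)|,\\
e(v)&=|\{w\in X: w\cap v\ne\varnothing\}|-e^+(v)+e^-(v).
\end{align*}
Let $Z$ be the upward closure, within $Q$, of $\{v\in Q: e(v)\ge k-2\eta\}$. If $(p_{-1},p_0,p_1,Z)$ is a tile, call it a \emph{candidate}. Let $\CC$ be the set of candidates obtained from all these choices.

\begin{lemma}\label{lem:refine}
There is an upward closed set $B$ with $P(B)=P(K)$ all of whose tiles are in $\CC$, such that every triple of $B$ has defect at most $\delta$ and is at distance at most $4\eta$ from the corresponding triple of $K$.
\end{lemma}

\begin{proof}
Let $c(v)$ be the number of members of $K$ that meet $v$. Then $c(v)\ge k+1$ for $v\in K$, and $c(v)=d(v,K)\le k-1$ otherwise. Also, $c(v)\le c(w)$ when $v\subseteq w$.

Fix a triple of $K$, and let $X_K$ be its set~\eqref{eq:X}. Choose a triple of $\LL$ at distance at most $\Delta$ from it, with $X$ and $Q$ as above. The sets $E^+=X\setminus X_K$ and $E^-=X_K\setminus X$ have at most $3\Delta$ members each. Let $L^\pm$ consist of the left endpoints of ranks $\eta,2\eta,\dots$ in $E^\pm$, and define $R^\pm$ in the same way from the right endpoints. By~\eqref{eq:const}, this choice is allowed.

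The number of members of $E^\pm$ that meet $v$ is the number of their left endpoints in $[1,r_v]$ minus the number of their right endpoints in $[1,\ell_v)$. In $e^\pm(v)$, both numbers are rounded down to multiples of $\eta$, which changes their difference by less than $\eta$. By Lemma~\ref{lem:chain}, it follows that $|e(v)-c(v)|<2\eta$ for all $v\in Q$.

Hence $Z\supseteq K\cap Q$, so we obtain a tile, and $c(v)>k-4\eta$ for all $v\in Z$. Lemma~\ref{lem:basic}, applied to the clique $Z\setminus K$, gives $|Z\setminus K|\le4\eta$.

Doing this at every point of $P(K)$ produces a chain, and thus a set $B\supseteq K$ by Lemma~\ref{lem:chain}. Each $v\in B$ has $d(v,B)\ge d(v,K)\ge k-4\eta$. Each $v\notin B$ has neighbors from $B\setminus K$ in at most three tiles, so $d(v,B)\le k-1+12\eta$.\qed
\end{proof}

\paragraph{Pruning.}
Consider the windows of radius $\rho+1$ with tiles in $\CC$ and center in $[-1,2n+2]$. Such a window is \emph{accepted} if
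\begin{itemize}
\item its triples at $-\rho,\dots,\rho$ have defect at most $\delta$, and
\item each of its triples at $-\rho$ and $\rho$ is at distance at most $2\Delta$ from a member of~$\LL$.
\end{itemize}
The \emph{key} of a window is $(p_{-5},\dots,p_5,|Z_{-4}|,\dots,|Z_4|)$. For each key that belongs to an accepted window, choose one such window arbitrarily. Let $\LL'$ be the list of the triples at $0$ of the chosen windows.

\begin{lemma}\label{lem:round}
The list $\LL'$ is $\Delta/2$-good.
\end{lemma}

\begin{proof}
We first show that every accepted window agrees, on the indices $-\rho,\dots,\rho$, with the chain of a $\delta$-stable pointed set. By (G1), there are $\Delta$-stable pointed sets $A^-$ and $A^+$ whose triples at $0$ are at distance at most $2\Delta$ from the triples of the window at $-\rho$ and $\rho$, respectively. Keep the tiles $-\rho,\dots,\rho$ of the window. For each $j\ge1$, put tile $j$ of $A^+$ at index $\rho+j$, and tile $-j$ of $A^-$ at index $-\rho-j$. Triples at finite distance have the same points, so this is a chain. By Lemma~\ref{lem:chain}, it is the chain of a pointed set.

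Consider its triple at $i$.
\begin{itemize}
\item If $|i|<\rho$, it is a triple of the window, and its defect is at most $\delta$.
\item If $|i|=\rho$, it differs from a triple of the window by at most $2\Delta$ vertices of one outer tile. Its defect is at most $\delta+2\Delta$.
\item If $|i|=\rho+1$, it differs in the same way from the triple of $A^\pm$ at $\pm1$. Its defect is at most $\lambda\Delta+2\Delta$.
\item If $|i|>\rho+1$, it is a triple of $A^\pm$, and its defect is at most $\Delta\lambda^{|i|-\rho}$.
\end{itemize}
In the last three cases the defect is at most $4\Delta\lambda^{|i|-\rho}\le\delta\lambda^{|i|}$, by~\eqref{eq:const}. So the pointed set is $\delta$-stable. As $\delta\le\Delta/2$, this proves (G1).

For (G2), take a non-blank triple of $K$, with center $p$. Let $B$ be given by Lemma~\ref{lem:refine}. The window of $B$ with radius $\rho+1$ and center $p$ is accepted, since each of its triples has defect at most $\delta$ and is within $4\eta+\Delta\le2\Delta$ of a member of $\LL$. Hence a window with the same key was chosen. Up to radius $4$, the chosen window has the same points as $K$, and its cardinalities are within $4\eta\le\delta$ of those of $K$. Apply Proposition~\ref{prop:rigid} to the $\delta$-stable pointed set built from it. Its triple at $0$ is at distance at most $700\delta\le\Delta/2$ from the triple of $K$.\qed
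\end{proof}

\paragraph{Finishing.}
Once $\Delta$ is bounded by a constant, all possible errors can be tried. Define a digraph $D$ whose nodes are the triples of defect $0$, with center in $[0,2n+1]$, at distance at most $\Delta$ from a member of $\LL$. There is an arc from one node to another if the last two tiles of the former are the first two tiles of the latter. A path of $D$ is \emph{complete} if it goes from a node with center $0$ to a node with center $2n+1$. Algorithm~\ref{alg} puts the steps together.

\begin{algorithm}[h]
\caption{The $k$-core of an interval graph.}\label{alg}
\begin{algorithmic}[1]
\State compute an interval representation of $G$
\State $\LL\gets\LL_0$; \ $\Delta\gets n$
\While{$\Delta\ge20000$}
  \State compute the candidates $\CC$ and the pruned list $\LL'$
  \State $\LL\gets\LL'$; \ $\Delta\gets\Delta/2$
\EndWhile
\State find the nodes of $D$ that lie on complete paths
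\State \Return the union of the sets~\eqref{eq:X} of these nodes
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:correct}
Algorithm~\ref{alg} returns $K$.
\end{proposition}

\begin{proof}
By Lemmas~\ref{lem:init} and~\ref{lem:round}, the final list is $\Delta$-good. So the triples of $K$ with centers from $0$ to $2n+1$ form a complete path, and every vertex of $K$ is returned.

Conversely, a complete path extends, by tiles with empty sets, to a chain indexed by $\mathbb Z$. Let $A$ be the set given by Lemma~\ref{lem:chain}. It contains the set~\eqref{eq:X} of every node of the path. The members of its sets $Z_i$ have at least $k$ neighbors in $A$, because the defects are $0$. Every other member of $A$ contains a witness, so it also has at least $k$ neighbors in $A$, by~\eqref{eq:mono}. Thus $A\subseteq K$.\qed
\end{proof}

\begin{theorem}\label{thm:main}
With $k$ part of the input, \prob{FI-$k$-core} is in $\FNC^2$. In particular, \prob{I-$k$-core} is in $\NC^2$.
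\end{theorem}

\begin{proof}
We implement Algorithm~\ref{alg}. The representation and the list $\LL_0$ are computable in logarithmic space, the former by Lemma~\ref{lem:rep}.

A list is stored as an array. Each entry holds a validity bit, the points, and the characteristic vectors of the sets. After a round, the array is indexed by the keys. A key consists of $20$ integers, each with $O(n)$ possible values, so the array has $O(n^{20})$ entries \emph{in every round}.

Within a round, a candidate is specified by an entry of the array, or by one of the $O(\rho)$ blank triples that the windows can reach, together with a constant number of endpoints. A window is specified by $2\rho+3$ candidates. So the number of candidates and windows is bounded by a fixed polynomial in $n$, and we treat all of them in parallel.

Computing a candidate, a defect, a distance or a key takes a constant number of layers of counting, addition, comparison, and conjunctions or disjunctions of polynomially many bits. The same holds for selecting the first accepted window with each key. Hence a round has depth $O(\lg n)$. Its wiring is indexed by tuples of $O(\lg n)$ bits, and $\Delta$, $\eta$ and $\delta$ depend only on $n$ and the number of the round. The circuit is therefore logspace-uniform. There are $O(\lg n)$ rounds, of total depth $O(\lg^2 n)$.

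At the end $\Delta<20000$, so $D$ has polynomial size and is built in depth $O(\lg n)$. Reachability in $D$ takes depth $O(\lg^2n)$. Correctness is Proposition~\ref{prop:correct}.\qed
\end{proof}

The \emph{core number} of a vertex is the largest $k$ for which it belongs to the $k$-core. Running the circuit for all $k$ in parallel gives the following.

\begin{corollary}
The core numbers of all vertices of an interval graph can be computed in $\FNC^2$, and hence in space $O(\lg^2 n)$.
\end{corollary}

\section{Lower bound}\label{sec:lower}

For the parameter $k$, the bounds of~\cite{CF} on interval and chordal graphs are close to each other. For unbounded $k$, the two classes behave differently unless $\cls{P}=\NC$. We reduce from \prob{$3$-core}, which is \cls{P}-complete under \NC{} reductions~\cite{AM}. The reduction turns the vertex set into a clique, and replicates each edge so many times that the edges of the clique have no influence.

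\begin{theorem}\label{thm:chordal}
With $k$ part of the input, \prob{C-$k$-core} is \cls{P}-complete under \NC{} reductions. For every fixed $\epsilon>0$, this remains true on instances with $k\le n^\epsilon$.
\end{theorem}

\begin{proof}
Peeling shows membership in \cls{P}. Let $H$ be a graph with $N$ vertices, and put $k=3N$. To build $G$, start with a clique on $V(H)$. For each edge $xy$ of $H$, add $N$ \emph{copies}, each of them a new vertex adjacent to $x$ and $y$. For each copy, add a private clique on $k+1$ new vertices, and join the copy to $k-2$ of them. This takes logarithmic space.

To see that $G$ is chordal, remove from each private clique first the three vertices not adjacent to its copy, and then the others. Next remove the copies, and finally $V(H)$. The remaining neighbors of each removed vertex form a clique, so this is a perfect elimination order.

Let $S$ be the vertex set of the $3$-core of $H$, and $K$ that of the $k$-core of $G$. The set $S$, the copies of the edges inside $S$, and all private cliques together induce a subgraph of $G$ with minimum degree at least $k$. So $S\subseteq K$.

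Conversely, a copy has degree exactly $k$, so it is in $K$ only if both ends of its edge are. A vertex $x\in K\cap V(H)$ has at most $N-1$ neighbors in $V(H)$, and hence is adjacent to more than $2N$ copies in $K$. These come from at least three edges of $H$. Thus $K\cap V(H)$ induces a subgraph of $H$ in which all degrees are at least $3$, and so $K\cap V(H)=S$.

Adding polynomially many isolated vertices ensures $k\le n^\epsilon$ without changing the core.\qed
\end{proof}

\section{Conclusion}\label{sec:conc}

When $k$ is part of the input, \prob{$k$-core} is in $\NC^2$ on interval graphs and \cls{P}-complete on chordal graphs. On interval graphs, a gap remains between $\NC^2$ and the \cls{L}-hardness proved in~\cite{CF}. It would also be interesting to achieve polylogarithmic depth with circuits of moderate size.

Our hardness proof needs $k$ to be polynomial in $n$, so it does not decide the complexity on chordal graphs for, say, polylogarithmic $k$. Classes between the two, such as strongly chordal graphs, are another natural target. The rigidity argument uses the order of the line in an essential way, and we do not know whether it has an analogue there.

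\end{document}
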